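# WHEN IS THE MEDIAN COVARIANCE MATRIX A COVARIANCE MATRIX?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median covariance matrix of points $x_1,\dots,x_N\in\mathbb R^n$ is the geometric median of the matrices $x_ix_i^T$, so it depends on a choice of matrix norm. We determine all unitarily invariant norms for which it can always be taken positive semidefinite. For $n\ge3$ these are, up to scale, the Frobenius norm and the norms that agree with the nuclear norm on matrices of rank three. For the second family there is always a median of rank at most one. As a consequence, a recently proposed non-convex objective for robust PCA has no spurious local minima. For every Schatten norm with $p\ne1,2$, negative "variances" occur even for uncontaminated elliptical data, and for $1<p<2$ they occur for Gaussian data. The first principal component of a unimodal elliptical distribution is nevertheless recovered for all $1<p<\infty$.

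## 1. Background

The covariance matrix of centered data $x_1,\dots,x_N\in\mathbb R^n$ is the average of the matrices $x_ix_i^T$. Principal component analysis (PCA) reads its eigenvalues as variances and ranks its eigenvectors accordingly. Because one outlier can ruin an average, Bruce [1] proposed taking a geometric median instead, and pointed out that several matrix norms could be used. Write $S_n$ for the space of real symmetric $n\times n$ matrices and $|x|$ for Euclidean length.

**Definition 1.** *Given a norm on $S_n$, a **median covariance matrix**, or simply a median, of $x_1,\dots,x_N$ is a minimizer over $M\in S_n$ of*
$$\sum_{i=1}^N\|M-x_ix_i^T\|.$$

The program in [1] uses the operator norm by default, so let us try that norm on the points $(3,1)$, $(3,-1)$, $(4,0)$. (Adding their negatives centers the data without changing the median.) For $A\in S_2$, twice the operator norm equals
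$$|A_{11}+A_{22}|+|(A_{11}-A_{22},\,2A_{12})|.$$
Hence the trace of the median is the ordinary median of $10,10,16$. Its other two coordinates form the Fermat point of $(8,6)$, $(8,-6)$, $(16,0)$, which is $(8+2\sqrt3,0)$. The unique median is therefore
$$\operatorname{diag}\big(9+\sqrt3,\;1-\sqrt3\big),$$
and the second variable has been given a negative variance. We ask which norms avoid this.

**Definition 2.** *A norm on $S_n$ is **positive** if every finite data set, with repetitions allowed, has a positive semidefinite median.*

We consider unitarily invariant norms. These have the form $\|A\|=\Phi(\mu_1,\dots,\mu_n)$, where the $\mu_l$ are the eigenvalues of $A$ and $\Phi$ is a norm unchanged by permutations and sign changes. We omit trailing zeros and normalize $\Phi(1)=1$. The choice $\Phi=\ell_p$ gives the Schatten norm $\|A\|_p$, which is the nuclear, Frobenius or operator norm for $p=1,2,\infty$.

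Our main result, Theorem 2, is that for $n\ge3$ such a norm is positive exactly when it is the Frobenius norm or $\Phi(1,1,1)=3$. In the second case there is always a median of rank at most one. So only the Frobenius norm can both guarantee nonnegative variances and determine more than one principal component.

The statistical theory of matrix medians, due to Kraus and Panaretos [2], Cardot and Godichon-Baggioni [3], and Minsker [4], uses the Frobenius norm. There positivity holds because the median lies in the convex hull of the data. In dimension at least three, this convex hull property characterizes Euclidean norms [5, 6, 7]. Those theorems do not decide our question, since our data are confined to the matrices $xx^T$, and a median may leave their convex hull while staying positive semidefinite. Indeed, our answer includes non-Euclidean norms.

Medians in other matrix norms appear in image processing [8, 9]. Setzer, Steidl and Teuber [9] treat $2\times2$ matrices, including data of the form $x_ix_i^T$, and we claim no novelty for the three classical norms in the plane. The closest work in higher dimensions is by Virta, Radojičić and Voutilainen [10], who minimize the nuclear norm objective over matrices of the form $vv^T$. We will see that their constraint costs nothing.

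We use the following standard facts (see [11] for those about matrices).

- We have $\|A\|_\infty\le\|A\|\le\|A\|_1$. The function $\Phi$ is nondecreasing in each $|\mu_l|$ and respects majorization. Passing to a principal submatrix does not increase the norm.
- Suppose $A$ has simple eigenvalues $\mu_l$ with unit eigenvectors $v_l$, and $\Phi$ is differentiable at $\mu$. Then the norm has gradient $G=\sum_l\partial_l\Phi(\mu)\,v_lv_l^T$ at $A$. For Schatten norms this formula holds at every $A\neq0$ if $1<p<\infty$, and at every invertible $A$ if $p=1$.
- A convex function is differentiable almost everywhere, and limits of its gradients are subgradients.

## 2. The Nuclear Norm

We begin with the non-Euclidean positive norms. Let $\|A\|_{(3)}$ be the sum of the three largest absolute values of the eigenvalues of $A$. The first lemma replaces any matrix by one of rank at most one that is at least as close to every possible data point.

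**Lemma 1.** *Let $n\ge3$, and let $M\in S_n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ with orthonormal eigenvectors $u_1,\dots,u_n$. Put*
$$s=\lambda_1-\lambda_2-\lambda_n,\qquad M^\flat=\max(s,0)\,u_1u_1^T.$$
*Then $\|M^\flat-xx^T\|_1\le\|M-xx^T\|_{(3)}$ for every $x\in\mathbb R^n$.*

*Proof.* If $G$ has rank at most three and $\|G\|_\infty\le1$, then $\operatorname{tr}(GB)\le\|B\|_{(3)}$ for all $B$, by von Neumann's trace inequality. We construct a suitable $G$.

Suppose $s<0$, and take a unit vector $u$ with $x\in\mathbb Ru$. By interlacing, there is an orthogonal projection $\Pi$ onto a plane in $u^\perp$ with $\operatorname{tr}(\Pi M)\ge\lambda_2+\lambda_3$. For $G=\Pi-uu^T$ we get
$$\operatorname{tr}G(M-xx^T)\ge\lambda_2+\lambda_3-\lambda_1+|x|^2\ge|x|^2,$$
as required.

Now suppose $s\ge0$. Choose a unit vector $\omega\perp u_1$ with $x\in V=\operatorname{span}(u_1,\omega)$. The matrix $A=su_1u_1^T-xx^T$ is supported on $V$, where its determinant is $-s\langle x,\omega\rangle^2\le0$. So there is a reflection $R$ of $V$, extended by zero on $V^\perp$, with $\operatorname{tr}(RA)=\|A\|_1$. Since $R$ has trace zero, we may set $\alpha=u_1^TRu_1=-\omega^TR\omega$.

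We claim that some unit vector $\zeta\perp V$ satisfies
$$\omega^TM\omega+\zeta^TM\zeta=\lambda_2+\lambda_n.\tag{1}$$
The left side is the trace of the compression of $M$ to the plane $\operatorname{span}(\omega,\zeta)\subset u_1^\perp$. For $n=3$, equation (1) is automatic. For $n\ge4$, we can choose $\zeta$ so that this plane contains $u_2$, making the trace at least $\lambda_2+\lambda_n$. We can also choose it so that the plane contains $u_n$, making the trace at most $\lambda_2+\lambda_n$. The unit sphere of $V^\perp$ is connected, so the claim follows.

Let $G=R-\alpha\zeta\zeta^T$. Using $\omega^TMu_1=0$ and (1),
$$\operatorname{tr}G(M-su_1u_1^T)=\alpha(\lambda_1-s-\lambda_2-\lambda_n)=0.$$
Therefore $\operatorname{tr}G(M-xx^T)=\operatorname{tr}(GA)=\|A\|_1$. □

To apply the lemma, recall that $\|vv^T-xx^T\|_1=|x-v|\,|x+v|$ [10, Lemma 5], and define
$$f(v)=\sum_{i=1}^N|x_i-v|\,|x_i+v|.$$

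**Theorem 1.** *Let $n\ge3$ and $\Phi(1,1,1)=3$. Then every data set has a median of the form $vv^T$, and $vv^T$ is a median if and only if $v$ minimizes $f$.*

*Proof.* Set all but the three largest $|\mu_l|$ to zero and average over permutations of those three. This gives $\|B\|_{(3)}\le\|B\|\le\|B\|_1$ for all $B$. By Lemma 1, if $M$ is a median then so is $M^\flat$. The objective at $vv^T$ equals $f(v)$, which proves the second statement. □

The minimizer of $f$ is the estimator of [10]. The function $f$ is not convex, and [10] gives a descent algorithm for it. We can now show that the non-convexity is harmless, with no assumption on the data.

**Corollary 1.1.** *For $n\ge3$, every local minimizer of $f$ is a global minimizer. So is every $v\ne0$ at which $f$ is differentiable with $\nabla f(v)=0$.*

*Proof.* Suppose $f(w)<f(v)$. For $0<t<1$ put $M_t=(1-t)vv^T+tww^T$ and write $M_t^\flat=v_tv_t^T$. Lemma 1 and convexity of the nuclear norm give
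$$f(v_t)\le f(v)-t\big(f(v)-f(w)\big).$$
If $v=0$, then $v_t\to0$ as $t\to0$, so $v$ is not a local minimizer. If $v\ne0$, the top eigenvalue of $vv^T$ is simple, so the sign of $v_t$ can be chosen with $|v_t-v|=O(t)$. Then $v$ is neither a local minimizer nor a stationary point. □

## 3. Unitarily Invariant Norms

We now show that for $n\ge3$ the Frobenius norm is the only other positive norm. No smoothness or strict convexity is assumed. Say that $M'$ **dominates** $M$ if
$$\|M'-xx^T\|\le\|M-xx^T\|\quad\text{for all }x.$$
The matrices dominating $M$ form a compact convex set. The first step is a standard minimax argument, in the spirit of the minimal points of Beauzamy and Maurey [12].

**Lemma 2.** *A norm is positive if and only if every $M\in S_n$ is dominated by a positive semidefinite matrix.*

*Proof.* A matrix dominating a median is a median, which gives one direction.

For the other, fix $M$ and $x_1,\dots,x_N$, and put
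$$g_x(P)=\|P-xx^T\|-\|M-xx^T\|,\qquad K=\{P\succeq0:\|P\|\le2\max_i|x_i|^2\}.$$
Let $w$ be a rational probability vector. Repeating the points in proportion to $w$, we get a positive semidefinite median. It lies in $K$, by comparison with the zero matrix and the triangle inequality. Hence $\min_{P\in K}\sum_iw_ig_{x_i}(P)\le0$, and by continuity this holds for all probability vectors $w$.

The minimax theorem gives $P\in K$ with $g_{x_i}(P)\le0$ for all $i$. So the compact sets $\{P\succeq0:g_x(P)\le0\}$ have the finite intersection property, and thus have a common point. □

Taking principal submatrices, we see that a positive unitarily invariant norm on $S_n$ restricts to a positive norm on $S_k$ for each $k\le n$. In Lemmas 3–8 we fix such a norm. Write $D(A;H)$ for its one-sided derivative at $A$ in the direction $H$. The plan is to push a singular matrix slightly out of the positive semidefinite cone and see what can dominate it.

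**Lemma 3.** *Let $M\in S_k$ be diagonal and positive semidefinite with last entry zero, and let $E=e_ke_k^T$. For each $\varepsilon>0$ there is a diagonal $H_\varepsilon$ with last entry zero such that $M+\varepsilon H_\varepsilon$ is positive semidefinite and dominates $M-\varepsilon E$. If the first $k-1$ diagonal entries of $M$ are equal, those of $H_\varepsilon$ can be taken equal. Any limit point $H$ of $H_\varepsilon$ as $\varepsilon\to0$ satisfies*
$$D(A;H)\le D(A;-E)\quad\text{for all }A=M-xx^T.\tag{2}$$

*Proof.* Take a positive semidefinite matrix dominating $M-\varepsilon E$, and average it over conjugation by the signed permutation matrices that fix $M-\varepsilon E$. The result is diagonal, has the required symmetry, and still dominates. Its last entry is nonnegative, so some convex combination of it with $M-\varepsilon E$ has last entry zero. Call this combination $M+\varepsilon H_\varepsilon$.

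For (2), subtract $\|A\|$ from both sides of $\|A+\varepsilon H_\varepsilon\|\le\|A-\varepsilon E\|$, divide by $\varepsilon$, and pass to the limit. □

The next lemma shows that (2) applies to many matrices $A$.

**Lemma 4.** *Suppose $A\in S_k$ has one negative and $k-1$ positive eigenvalues, and $e^TAe<0$. Then $A=M-xx^T$ for some $x$ and some $M\succeq0$ with kernel $\mathbb Re$.*

*Proof.* Take $x=Ae/\sqrt{-e^TAe}$ and $M=A+xx^T$, so that $Me=0$. On the complementary hyperplane $\{z:z^TAe=0\}$, the quadratic form of $M$ equals that of $A$. It is positive definite there by the law of inertia. □

We can now find the norm on matrices of rank two. Write $\varphi(a,b)=\Phi(a,b)$, with partial derivatives $\varphi_a$ and $\varphi_b$.

**Lemma 5.** *There is $c\in[0,1]$ such that*
$$\varphi(a,b)^2=a^2+b^2+2c|ab|.\tag{3}$$
*Moreover, if $\operatorname{diag}(1+\varepsilon h_\varepsilon,0)$ dominates $\operatorname{diag}(1,-\varepsilon)$ for each $\varepsilon>0$, then $h_\varepsilon\to c$ as $\varepsilon\to0$.*

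*Proof.* Such numbers $h_\varepsilon$ exist by Lemma 3, and the choice $x=e_1$ shows that $|h_\varepsilon|\le1$. Let $c$ be any limit point. It suffices to prove (3) for this $c$, since (3) determines $c$.

Let $\varphi$ be differentiable at $(a,b)$ with $a,b>0$. Let $A\in S_2$ have eigenvalues $a,-b$ and unit eigenvectors $v_+,v_-$. The gradient of the norm at $A$ is $G=\varphi_av_+v_+^T-\varphi_bv_-v_-^T$.

If $A_{22}<0$, then by Lemma 4 a positive multiple of $A$ has the form $e_1e_1^T-xx^T$, and (2) gives $cG_{11}+G_{22}\le0$. Approximating by rotations of $A$ extends this to the case $A_{22}=0$. In that case it applies also to $-A$, so equality holds.

When $A_{22}=0$, the squared second coordinates of $v_+$ and $v_-$ are $b/(a+b)$ and $a/(a+b)$. The equality therefore reads
$$(b+ca)\varphi_a=(a+cb)\varphi_b.$$
Put $Q=a^2+b^2+2cab$. Together with Euler's identity $a\varphi_a+b\varphi_b=\varphi$, this gives $Q\varphi_a=(a+cb)\varphi$, that is, $\partial_a(Q/\varphi^2)=0$.

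For $b=1$ this holds at almost every $a>0$. The function $Q/\varphi^2$ is locally Lipschitz and equals $1$ at $a=0$, so (3) follows. Finally, $\varphi(a,1)\ge1$ forces $c\ge0$. □

The rest of the argument depends on whether $c$ vanishes.

**Lemma 6.** *If $c=0$, the norm is the Frobenius norm.*

*Proof.* Suppose $\Phi$ is Euclidean on vectors with at most $k$ nonzero entries, where $2\le k<n$. We prove the same for $k+1$. Apply Lemma 3 in $S_{k+1}$ to $M=\operatorname{diag}(m_1,\dots,m_k,0)$ with all $m_i>0$, and write $H_\varepsilon=\operatorname{diag}(h_1,\dots,h_k,0)$.

For fixed $z\in\mathbb R^k$, convexity and $c=0$ give
$$\Phi(L,z)\le\frac1k\sum_i\varphi(L,kz_i)=L+o(1)\qquad(L\to\infty).$$
So testing domination at $x=te_j$ with $t\to\infty$ gives $t^2-m_j-\varepsilon h_j\le t^2-m_j+o(1)$. Hence $h_j\ge0$.

Next test at $x=\sqrt{m_j}\,e_j$. Both matrices being compared have rank at most $k$, so their norms are Frobenius norms. Squaring gives $2\sum_{i\ne j}m_ih_i\le\varepsilon$. Since $k\ge2$, we conclude that $H_\varepsilon\to0$.

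By (2), Lemma 4 and orthogonal invariance, $D(A;-ee^T)\ge0$ whenever $A$ has $k$ positive eigenvalues and one negative eigenvalue and $e^TAe<0$.

Let $\Phi$ be differentiable at a point $\mu\in(0,\infty)^{k+1}$ with distinct entries. Take $A$ to be $\operatorname{diag}(\mu)$ with the $j$th entry negated. Letting $e$ tend to $\sqrt{\mu_j}\,e_i+\sqrt{\mu_i}\,e_j$, we obtain
$$\mu_j\,\partial_i\Phi(\mu)\le\mu_i\,\partial_j\Phi(\mu).$$
Exchanging $i$ and $j$ gives equality, so $\nabla\Phi(\mu)$ is parallel to $\mu$. By Euler's identity, the locally Lipschitz function $\Phi(\mu)/|\mu|$ has zero gradient almost everywhere on the positive orthant. It is therefore constant, and the constant is $1$. □

When $c>0$ the norm has a corner at matrices of rank one. Positivity forces a corner at rank two as well.

**Lemma 7.** *Let $n\ge3$ and $c>0$. For every $b>0$, the function $s\mapsto\Phi(1,b,s)-c^2s$ is nondecreasing on $[0,\infty)$.*

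*Proof.* Apply Lemma 3 in $S_3$ to $M=e_1e_1^T$. Testing at $x=e_1$ gives $\|H_\varepsilon\|\le1$, so there is a limit point $H=\operatorname{diag}(\tau,\delta,0)$, and $\delta\ge0$. Deleting the second row and column and using the last part of Lemma 5, we find $\tau=c$. At $x=0$, inequality (2) says $\tau+c\delta\le c$, so $\delta=0$.

Now take $x=\sqrt b\,e_2$, so that $A=\operatorname{diag}(1,-b,0)$. By (2), the right derivative of $\Phi(1,b,s)$ at $s=0$ is at least
$$c\,\varphi_a(1,b)=\frac{c(1+cb)}{\varphi(1,b)}\ge\frac{c(1+cb)}{1+b}\ge c^2.$$
Convexity in $s$ finishes the proof. □

This second corner is incompatible with positivity unless $c=1$.

**Lemma 8.** *If $n\ge3$, then $c=0$ or $c=1$.*

*Proof.* Suppose $0<c<1$. Apply Lemma 3 to $M=\operatorname{diag}(1,1,0)$, with $H_\varepsilon=h_\varepsilon M$. Testing at $x=0$ gives $h_\varepsilon\le1$. Testing at $x=\sqrt3\,e_1$ and using the tangent plane of $\varphi$ at $(2,1)$ gives
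$$\varphi(2,1)-\varepsilon h_\varepsilon\frac{1-c}{\varphi(2,1)}\le\varphi(2-\varepsilon h_\varepsilon,1+\varepsilon h_\varepsilon)\le\varphi(2,1)+\varepsilon.$$
Since $c<1$, this bounds $h_\varepsilon$ below. Let $h$ be a limit point.

For $0<a<1$ and $b>0$, take
$$x=\big(\sqrt{(1-a)(1+b)},\;0,\;\sqrt{ab}\big).$$
Then $A=M-xx^T$ has eigenvalues $1,a,-b$. Let $(a,b)\to(0,1)$ through points such that $\Phi$ is differentiable at $(1,b,a)$, which is possible by homogeneity. By (2), the gradients $G$ of the norm at these matrices satisfy
$$h(G_{11}+G_{22})+G_{33}\le0.\tag{4}$$

Along a subsequence, $\nabla\Phi(1,b,a)$ converges to a subgradient $(g_1,g_2,g_3)$ of $\Phi$ at $(1,1,0)$. Since $\varphi$ is symmetric and differentiable at $(1,1)$, we have $g_1=g_2$. Lemma 7 gives $g_3\ge c^2$.

Meanwhile $A\to\operatorname{diag}(-1,1,0)$, whose eigenvalues are simple, so $G\to\operatorname{diag}(-g_2,g_1,g_3)$. Then (4) gives $g_3\le0$, a contradiction. □

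Putting the lemmas together gives the classification.

**Theorem 2.** *Let $\|\cdot\|$ be a unitarily invariant norm on $S_n$ with $\Phi(1)=1$.*

*(a) For $n\ge3$, it is positive if and only if it is the Frobenius norm or $\Phi(1,1,1)=3$.*

*(b) For $n=2$, it is positive if and only if $\Phi(a,b)^2=a^2+b^2+2c|ab|$ for some $c\in[0,1]$.*

*In particular, for $n\ge2$ the Schatten $p$-norm is positive if and only if $p=1$ or $p=2$.*

*Proof.* (a) Suppose the norm is positive. By Lemma 8, $c$ is $0$ or $1$. If $c=0$, Lemma 6 applies. If $c=1$, Lemma 7 gives $\Phi(1,1,1)\ge\varphi(1,1)+1=3$, and the reverse inequality always holds.

Conversely, the norms with $\Phi(1,1,1)=3$ are positive by Theorem 1. In the Frobenius norm, every $M$ is dominated by its projection onto the positive semidefinite cone.

(b) Necessity is Lemma 5. For sufficiency with $c<1$, consider the Euclidean norm on $S_2$ given by
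$$|A|_c^2=(1+c)\operatorname{tr}A^2-c(\operatorname{tr}A)^2.$$
We have $|A|_c\le\|A\|$, with equality when $\det A\le0$. If $M$ is not positive semidefinite, let $P$ be its $|\cdot|_c$-projection onto the cone. Then $P$ lies on the boundary, so it has rank at most one and $\det(P-xx^T)\le0$ for all $x$. Thus
$$\|P-xx^T\|=|P-xx^T|_c\le|M-xx^T|_c\le\|M-xx^T\|.$$
For $c=1$, take a limit point of these matrices $P$ as $c\uparrow1$. □

Two natural strengthenings of positivity remove the exceptional family. The second concerns the setting of [8], where the data are arbitrary positive semidefinite matrices.

**Corollary 2.1.** *For $n\ge3$, each of the following properties characterizes the Frobenius norm among normalized unitarily invariant norms:*

*(i) every median covariance matrix of every data set is positive semidefinite;*

*(ii) every finite family of positive semidefinite matrices has a positive semidefinite geometric median.*

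*Proof.* Frobenius medians lie in the convex hull of the data, so that norm has both properties. By Theorem 2 it remains to rule out the norms with $\Phi(1,1,1)=3$. These are nuclear on matrices of rank at most three.

(i) Take two data points $x,y$ that are neither parallel nor orthogonal. Write the spectral decomposition $xx^T-yy^T=av_+v_+^T-bv_-v_-^T$, where $a,b>0$. The matrix $yy^T-bv_-v_-^T$ is at distance $a$ from $xx^T$ and $b$ from $yy^T$, so it is a median. Since $y$ is not an eigenvector of $xx^T-yy^T$, it is not parallel to $v_-$. So this median has a negative eigenvalue.

(ii) If the property held, the proofs of Lemmas 2 and 3 would apply with $xx^T$ replaced by an arbitrary $P\succeq0$. Take $M=\operatorname{diag}(1,1,0)$. Testing at $P=M$ bounds $H_\varepsilon$, so there is a limit point $hM$.

Now take $P=xx^T+se_2e_2^T$ with $s\in\{0,2\}$, $x=(x_1,0,x_3)$ and $x_3\ne0$. The gradient of the nuclear norm at $M-P$ has diagonal $(\alpha,1-s,-\alpha)$, where $\alpha$ depends only on $x$. As $x_3\to0$ we have $\alpha\to\operatorname{sgn}(1-x_1^2)$, so $\alpha$ takes both signs. Inequality (2) gives $|h|\le(1-h)\alpha$ for all these $\alpha$. This forces both $h=1$ and $h=0$, a contradiction. □

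## 4. Applications to PCA

The data sets produced by Lemma 2 are not explicit, so one might hope that ordinary statistical models escape the problem. For a random vector $X$, define a median as a minimizer of
$$F(M)=\mathbb E\big[\|M-XX^T\|-\|XX^T\|\big].$$
This function is finite, convex and coercive without any moment assumption. The next theorem shows that the hope is unfounded. Its proof is a computation, given in the Appendix.

**Theorem 3.** *(a) Let $1<p<2$ and $X\sim N(0,\operatorname{diag}(1,1,1,1,\sigma^2))$. For all small $\sigma>0$, the Schatten $p$-median has a negative last diagonal entry.*

*(b) Let $2<p\le\infty$. There is a bounded elliptical distribution in the plane all of whose Schatten $p$-medians have a negative last diagonal entry.*

This affects the ranking of components as well. In (a), append a sixth coordinate that is identically zero. The median is then padded with zeros, so median-based PCA ranks the constant coordinate above the fifth principal component.

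The first component behaves better, because of the following rearrangement inequality.

**Lemma 9.** *Let $M=\operatorname{diag}(m_1,\dots,m_n)$ with $m_1=\max_km_k$. Suppose $|x_1|\ge|x_j|$, and let $x'$ be $x$ with coordinates $1$ and $j$ exchanged. Then $\|M-xx^T\|\le\|M-x'x'^T\|$ for every unitarily invariant norm.*

*Proof.* By continuity, assume that the $m_k$ are distinct and the $x_k$ are nonzero. The eigenvalues of $M-xx^T$ are the $n$ roots of
$$\sum_k\frac{w_k}{m_k-\mu}=1,\qquad w_k=x_k^2,$$
and all of them lie below $m_1$. Pass from the weights of $x'$ to those of $x$ by increasing $w_1$ and decreasing $w_j$ at unit speed. Each root satisfies
$$\dot\mu\sum_k\frac{w_k}{(m_k-\mu)^2}=\frac{m_1-m_j}{(m_1-\mu)(m_j-\mu)}.$$
So the roots above $m_j$ decrease and those below $m_j$ increase, while their sum is constant. Hence the final spectrum is majorized by the initial one. □

We combine this with a reflection argument. Such an argument was used in [10] for the nuclear norm, with $M$ of rank one and all minor eigenvalues of the scatter matrix equal.

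**Theorem 4.** *Let $n\geq 2$, and let $X$ have density $\rho(x)=g(x^T\Sigma^{-1}x)$ with $g$ nonincreasing. Suppose the largest eigenvalue of $\Sigma$ is simple, with eigenvector $u$. For every unitarily invariant norm, some median commutes with $\Sigma$ and has $u$ as an eigenvector for its largest eigenvalue. For the Schatten norms with $1<p<\infty$, the median is unique and this eigenvalue is simple.*

*Proof.* Assume that $\Sigma$ is diagonal and $u=e_1$. Averaging over sign changes gives a diagonal median. If its largest entry is in position $j\ne1$, call it $M'$, and let $M$ be the result of exchanging entries $1$ and $j$. When $|x_1|>|x_j|$ we have $\rho(x)\ge\rho(x')$, so Lemma 9 gives
$$F(M)-F(M')=\int_{|x_1|>|x_j|}\big(\|M-xx^T\|-\|M-x'x'^T\|\big)\big(\rho(x)-\rho(x')\big)\,dx\le0.$$
Thus $M$ is a median of the required form.

For $1<p<\infty$ the norm is strictly convex and $XX^T$ is not concentrated on a line, so the median $M$ is unique. Suppose $m_1=m_j$ for some $j\ne1$. Let $y$ and $z$ be unit vectors in $\operatorname{span}(e_1,e_j)$, respectively parallel and orthogonal to $x_1e_1+x_je_j$. For almost every $x$, the vector $z$ is a top eigenvector of $A=M-xx^T$ and $y$ is not.

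The gradient $G$ of the norm at $A$ is a strictly increasing function of $A$. Hence $k(x)=z^TGz-y^TGy>0$, and
$$G_{11}-G_{jj}=-k(x)\,\frac{x_1^2-x_j^2}{x_1^2+x_j^2},\qquad k(x')=k(x).$$
The coordinates $X_1$ and $X_j$ have different scales, so $\rho(x)\neq\rho(x')$ on a set of positive measure. Pairing $x$ with $x'$ as before gives $\mathbb E[G_{11}-G_{jj}]<0$, which contradicts $\nabla F(M)=0$. □

We do not know whether a Gaussian distribution can give a negative eigenvalue when $p>2$.

## 5. Appendix

Here we prove Theorem 3. In each part we find a matrix $M$ with $M_{nn}=0$ and $\nabla F(M)=\gamma e_ne_n^T$, where $\gamma>0$. This suffices: $M$ is not a minimizer, while convexity gives $F(M')\ge F(M)$ whenever $M'_{nn}\ge0$.

Both parts use the matrix
$$B=\begin{pmatrix}m-r^2&-ry\\-ry&-y^2\end{pmatrix},\qquad m>0,\quad y\ne0.$$
Its eigenvalues $a>0>-b$ satisfy
$$a-b=m-r^2-y^2,\qquad ab=my^2,\qquad a+b\ge|m-r^2|.$$
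The squared second coordinates of the corresponding unit eigenvectors are $(b-y^2)/(a+b)$ and $(a+y^2)/(a+b)$.

*Proof of Theorem 3(a).* Put $q=p-1\in(0,1)$. Write $X=(\xi,\sigma Y)$ with $\xi$ and $Y$ standard Gaussian, and let $r=|\xi|$ and $y=\sigma Y$. For $M=\operatorname{diag}(m,m,m,m,0)$, the matrix $M-XX^T$ is orthogonally similar to $mI_3\oplus B$.

Let $m_\sigma$ minimize $F$ along this line of matrices. As $\sigma\to0$, the convex functions being minimized converge pointwise to the strictly convex function
$$F_0(m)=\mathbb E\big[(3|m|^p+|m-r^2|^p)^{1/p}-r^2\big].$$
So $m_\sigma$ tends to its minimizer $m_0$.

We claim that $0<m_0<2$. First, $F_0'(0)=-1$. At $m=2$, the derivative of the integrand is at least $1$ when $r^2\le2$, at least $0$ when $r^2\le8$, and always at least $-1$. Since $r^2$ has density $\chi(t)=\frac14te^{-t/2}\mathbf 1_{t>0}$,
$$F_0'(2)\ge\mathbb P(r^2\le2)-\mathbb P(r^2>8)=1-2e^{-1}-5e^{-4}>0.$$
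This proves the claim.

Take $m=m_\sigma$. By symmetry and the choice of $m_\sigma$, we have $\nabla F(M)=\gamma e_5e_5^T$, where $\gamma=\mathbb EG_{55}$ and
$$G_{55}=\frac{a^q(b-y^2)-b^q(a+y^2)}{(a+b)\,(3m^p+a^p+b^p)^{q/p}}.$$
Put $\Delta=|m-r^2|$. We have $\min(a,b)\le2my^2/\Delta$ and $|a^qb-b^qa|\le(a+b)\min(a,b)^q$. Hence, for small $\sigma$,
$$\sigma^{-2q}|G_{55}|\le C\big(|Y|^{2q}\Delta^{-q}+Y^2\Delta^{q-1}\big).$$
Because $\chi$ is bounded, the right side is bounded in $L^{1+\eta}$ for some $\eta>0$, uniformly in $\sigma$. So we may pass to the limit under the expectation.

As $\sigma\to0$, the smaller of $a,b$ is asymptotic to $my^2/\Delta$. It is $a$ when $r^2>m_0$ and $b$ when $r^2<m_0$. Therefore
$$\sigma^{-2q}\gamma\;\longrightarrow\;m_0^q\,\mathbb E|Y|^{2q}\int_0^\infty\frac{\chi(m_0+t)-\chi(m_0-t)}{t^q\,(3m_0^p+t^p)^{q/p}}\,dt.$$
The numerator is positive for $t\ge m_0$. For $0<t<m_0$ it is also positive, because
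$$\log\frac{\chi(m_0+t)}{\chi(m_0-t)}=\log\frac{m_0+t}{m_0-t}-t\ge\frac{2t}{m_0}-t>0.$$
Thus $\gamma>0$ for small $\sigma$. □

*Proof of Theorem 3(b).* Let $X=R(\cos\theta,\sigma\sin\theta)$, where $\theta$ is uniform and $R\in\{1,2\}$ is independent of $\theta$. Take $M=\operatorname{diag}(1,0)$, so that $M-XX^T=B$ with $m=1$ and $(r,y)=X$. The norm is almost surely differentiable at $B$, even for $p=\infty$. Let $G$ be its gradient there. By symmetry, $\mathbb EG_{12}=0$.

As $\sigma\to0$ we have $G_{11}\to\operatorname{sgn}(1-R^2\cos^2\theta)$. This limit has mean $1$ given $R=1$ and mean $-1/3$ given $R=2$. So for small $\sigma$ we can choose $\mathbb P(R=1)$, tending to $1/4$, to make $\mathbb EG_{11}=0$.

With $\varphi$ the $\ell_p$ norm,
$$G_{22}=\Psi-\frac{y^2(\varphi_a+\varphi_b)}{a+b},\qquad\Psi=\frac{b\varphi_a-a\varphi_b}{a+b}.$$
Since $a+b\ge2|y|$, the subtracted term lies in $[0,2\sigma]$. It is $O(\sigma^2)$ for almost every $\theta$, so its mean is $o(\sigma)$.

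The quantity $\Psi$ is an odd function of
$$s=\frac{a-b}{\sqrt{ab}}=\frac{1-|X|^2}{|y|}.$$
Because $p>2$, it is positive for $s>0$. It is also continuous there and satisfies $\Psi\le b/(a+b)\le\min(1,s^{-2})$. Put $u=|\sin\theta|$.

Given $R=1$, we have $s=(1-\sigma^2)u/\sigma>0$, and $s\in[1,2]$ with probability at least a constant times $\sigma$. Hence $\mathbb E[\Psi\mid R=1]\ge c_0\sigma$ for some $c_0>0$.

Given $R=2$, we have $s=z/\sigma$, where $z=2(1-\sigma^2)u-3/(2u)$. The event $|z|>1/4$ contributes $O(\sigma^2)$ to the mean of $\Psi$. On $[-1/4,1/4]$, the density of $z$ converges uniformly to a continuous function $\rho_0$, since the corresponding values of $u$ stay in a compact subset of $(0,1)$. Dominated convergence gives
$$\sigma^{-1}\,\mathbb E[\Psi\mid R=2]\;\longrightarrow\;\rho_0(0)\int_{\mathbb R}\Psi(s)\,ds=0.$$

Altogether, $\gamma=\mathbb EG_{22}\ge c_0\sigma/4-o(\sigma)$, which is positive for small $\sigma$. □
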